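# A Complexity Dichotomy for Highway Pricing with Monotone Distance-Based Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Highway pricing is trivial when every customer values her trip in proportion to its length. We ask which other functions of the length keep the problem easy. Let every trip of $t$ segments be valued at $f(t)$, for a fixed positive, rational, nondecreasing and polynomial-time computable function $f$, and let the number of customers per trip be given in binary. Unless FPT = W[1], the problem is polynomially solvable exactly when $f$ is linear or eventually constant. It is NP-hard for every nonlinear $f$ that is strictly increasing or grows at least like a positive power of $t$. For integer-valued, polynomially bounded $f$, hardness persists when customers are listed individually. The same reduction shows that the known dynamic program for integer valuations at most $B$ has an exponent of optimal order under the Exponential Time Hypothesis. Finally, for arbitrary bundles, every nonlinear $f$ of this kind excludes a PTAS unless P = NP.

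**Keywords:** Highway pricing problem, distance-based valuations, complexity dichotomy, parameterized complexity.

## 1 Introduction

In the *highway pricing problem* of Guruswami et al. [10], an operator chooses tolls for the segments of one road of unlimited capacity. Each customer has one trip in mind, and makes it if the tolls add up to no more than her valuation. The operator knows all trips and valuations, and maximizes revenue.

Formally, the road has exits $0,\dots,m$, and segment $i$ joins exits $i-1$ and $i$. A *request* $j\in\{1,\dots,n\}$ consists of a set $I_j$ of consecutive segments, a valuation $v_j>0$, and a positive integer *demand* $d_j$, the number of customers who make this request. Its *length* is $|I_j|$. Segments are listed explicitly and demands are written in binary. With *unit demands*, all $d_j$ equal 1 and requests may be repeated. Under prices $p_1,\dots,p_m\ge0$, request $j$ has price $p(I_j)=\sum_{i\in I_j}p_i$, and it *wins* if $p(I_j)\le v_j$.

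**Definition 1.** *The highway pricing problem is to find nonnegative prices that maximize the sum of $d_j\,p(I_j)$ over the winning requests.*

### 1.1 Related Work

Guruswami et al. [10] solve the problem by dynamic programming when the valuations are integers bounded by a constant $B$. The exponent of the running time is linear in $B$. Briest and Krysta [2] prove weak NP-hardness. Elbassioni et al. [6] prove strong NP-hardness, and Grandoni and Rothvoß [8] give a PTAS.

Closest to our work, Grigoriev, van Loon and Uetz [9] study the *inhomogeneity* $\alpha$, the largest ratio between two average valuations $v_j/|I_j|$. They observe that the case $\alpha=1$ is trivial. They prove weak NP-hardness for $\alpha\le1+\varepsilon$, on instances where valuations increase and average valuations decrease with respect to inclusion. Their reduction writes the numbers of a PARTITION instance into the valuations of trips of equal length.

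For arbitrary bundles in place of trips, the problem is APX-hard even if all valuations equal 1 [10]. Chalermsook et al. [3] give nearly tight inapproximability bounds in terms of the bundle size. Fichte et al. [7] prove W[1]-hardness results for satisfying as many difference constraints as possible. That problem is related to ours, but its constants are not dictated by positions on a line.

### 1.2 Motivation & Results

A homogeneous instance has two properties. All customers agree on what a trip of a given length is worth, and this worth is proportional to the length. The hard instances of [9] give up both properties at once. We ask what happens when only the second is given up.

**Definition 2 (Distance-based valuations).** *A* valuation function *is a nondecreasing map $f:\{1,2,\dots\}\to\mathbb Q_{>0}$ such that $f(t)$ is computable in time polynomial in $t$. It is* linear *if $f(t)=tf(1)$ for all $t$. The problem* HIGHWAY$(f)$ *is the highway pricing problem restricted to instances with $v_j=f(|I_j|)$ for all $j$.*

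Since $f$ is fixed, an instance only says how many customers want each trip. Two kinds of functions are easy by the results above: linear ones and eventually constant ones.

Our first result is that there are no others, unless FPT = W[1]. For a nonlinear valuation function that grows polynomially, or takes polynomially many values, we obtain NP-hardness. In particular, for concave or convex valuation functions the problem is either polynomial or NP-hard. Unit demands suffice if $f$ is integer-valued and polynomially bounded.

*Example 1.* The classification gives the following.

| $f(t)$ | HIGHWAY$(f)$ |
|---|---|
| $t$, $\ \min\{t,10\}$ | polynomial |
| $t+1$, $\ 2t-1$, $\ \lceil t/2\rceil$, $\ \lceil\sqrt t\,\rceil$, $\ t^2$ | strongly NP-hard |
| $t/(t+1)$, $\ 2^t$ | NP-hard with binary demands |
| $1+\lfloor\log_2t\rfloor$ | quasi-polynomial, but not polynomial unless FPT = W[1] |

The last row shows that NP-hardness cannot be expected for every hard function.

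The functions $Mt\pm1$, for a large constant $M$, give strong NP-hardness with $\alpha\le1+\varepsilon$, monotone valuations, and average valuations that are monotone in either prescribed direction. This strengthens the NP-hardness theorems for the highway in both [6] and [9].

Our second result concerns integer valuations at most $B$. The problem is W[1]-hard with parameter $B$. Under the Exponential Time Hypothesis (ETH), the exponent $O(B)$ of [10] cannot be reduced to $o(B)$.

Finally, we treat arbitrary bundles whose valuation is a function of their size. Unless P = NP, only the linear valuation functions admit a PTAS.

## 2 Complexity of the highway problem with distance-based valuations

We begin with the easy cases, which are known [9, 10]. If $f$ is linear, the price $f(1)$ on every segment collects all valuations.

Suppose next that the valuations are integers at most $B$. For a fixed set of winners, the best prices in $[0,B]$ solve a linear program with an interval matrix. Such matrices are totally unimodular, so some optimal price vector is integral. By scaling, we obtain the following fact.

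$$\text{If all valuations are multiples of }1/q,\text{ then so are the prices in some optimal solution.}\tag{1}$$

Write $P_b=p_1+\dots+p_b$. Let the *state* at exit $b$ be the sequence of numbers $\min\{P_b-P_a,B+1\}$ for $a=0,\dots,b$. This sequence is nonincreasing, so there are at most $(m+2)^{B+1}$ states per exit. The state determines the payments of the requests ending at $b$, and together with $p_{b+1}$ it determines the next state. Hence dynamic programming finds the optimum in time $(m+2)^{O(B)}$ times a polynomial in the input size. After scaling, this covers every eventually constant $f$.

**Theorem 1.** *Let $f$ be a valuation function.*

1. *If $f$ is linear or eventually constant, then* HIGHWAY$(f)$ *is solvable in polynomial time.*
2. *Otherwise, it is not solvable in polynomial time unless* FPT = W[1].
3. *Suppose that $f$ is not linear and that $\delta>0$. If $f(t)\ge t^\delta$ for all large $t$, or if $f$ takes at least $t^\delta$ distinct values on $\{1,\dots,t\}$ for all large $t$, then* HIGHWAY$(f)$ *is NP-hard.*

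*If $f$ is integer-valued and polynomially bounded, statements 2 and 3 hold with unit demands.*

We reduce from MULTICOLORED CLIQUE. The input is a graph whose vertices are divided into $\kappa\ge2$ classes of $N\ge2$ vertices each. The question is whether some clique contains a vertex of every class. This problem is NP-hard, and it is W[1]-hard with parameter $\kappa$. Under ETH it has no algorithm with running time $g(\kappa)(\kappa N)^{o(\kappa)}$ for a computable function $g$; see [4] and [5, Chapters 13 and 14].

The reduction needs enough variety among the values of $f$.

**Definition 3.** *A length $T\ge 3$ is* $k$-rich *if one of the following holds.*

(a) *Some length $t^\circ\le T$ satisfies $f(t^\circ)\ge2f(3)$ and $f(T)\ge2k\,f(t^\circ)$.*

(b) *Some lengths $3\le t_0<\dots<t_k\le T$ satisfy $f(t_0)<\dots<f(t_k)\le2f(t_0)$.*

Every length larger than a $k$-rich length is $k$-rich. For nonlinear $f$, let $t^*$ be the least length with $f(t^*)\ne t^*f(1)$. We prove the following in Section 3.

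**Proposition 1.** *Let $f$ be a nonlinear valuation function. Given an instance of* MULTICOLORED CLIQUE *and a $2\kappa$-rich length $T\ge t^*$, one can construct an instance of* HIGHWAY$(f)$ *and a target revenue that is attainable if and only if the clique exists. The construction takes time polynomial in $\kappa$, $N$ and $T$. If $f$ is integer-valued and polynomially bounded, it can be carried out with unit demands.*

*Proof of Theorem 1.* Statement 1 was shown above.

For statement 2, we claim that $k$-rich lengths exist for every $k$. If $f$ is unbounded, (a) holds for large $T$. If $f$ is bounded but not eventually constant, it takes infinitely many values above half of its supremum, so (b) holds for large $T$. A suitable $T$ can be found by search, in time that depends only on $\kappa$. By Proposition 1, a polynomial algorithm for HIGHWAY$(f)$ would make MULTICOLORED CLIQUE fixed-parameter tractable.

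For statement 3, it suffices to find a $k$-rich length bounded by a polynomial in $k$. If $f$ is unbounded, fix $t^\circ$ with $f(t^\circ)\ge2f(3)$ and put $M=2kf(t^\circ)$. Otherwise put $M=\sup f$. In either case, $f(T)>M$ implies (a), which settles the case $f(t)\ge t^\delta$.

Suppose now that $f$ takes polynomially many values. The interval $[f(3),M]$ is covered by $c=O(\log 2k)$ intervals of the form $[y,2y]$. Choose $T$, polynomial in $k$, such that $f$ takes more than $ck$ values on $\{3,\dots,T\}$. If $f(T)>M$, then (a) holds. Otherwise one of the $c$ intervals contains $k+1$ of these values, and (b) holds. □

**Corollary 1.** *For a nonlinear valuation function $f$, the problem* HIGHWAY$(f)$ *is NP-hard in each of the following cases:*

1. *$f$ is strictly increasing;*
2. *$f(t)/t$ is bounded below by a positive constant;*
3. *$f$ is concave or convex, and not eventually constant.*

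*Moreover, for every $\varepsilon>0$, highway pricing is strongly NP-hard on instances with unit demands, $\alpha\le1+\varepsilon$, valuations increasing in the length, and average valuations decreasing in the length. The same holds with increasing average valuations.*

*Proof.* Cases 1 and 2 follow directly from Theorem 1. In case 3, the increments of $f$ are nonnegative, monotone and not eventually zero, so $f$ is eventually strictly increasing. For the last two statements, take $f(t)=Mt+1$ and $f(t)=Mt-1$ with an integer $M\ge1+1/\varepsilon$. □

For integer-valued functions, the growth condition in Theorem 1 is close to necessary. If $f(t)\le t^{o(1)}$, the dynamic program takes time $2^{m^{o(1)}}$ up to a polynomial factor, so NP-hardness would contradict ETH.

**Theorem 2.** *Highway pricing with unit demands and valuations in $\{1,\dots,B\}$ is* W[1]*-hard with parameter $B$. Under ETH, it cannot be solved in time $g(B)(n+m)^{o(B)}$ for any computable function $g$.*

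*Proof.* Let $B=32\kappa$ and $f(t)=\min\{t+1,B\}$. Then $T=B-1$ is $2\kappa$-rich, by (a) with $t^\circ=7$. The polynomial bounds in Section 3 depend on $f$ only through $t^*$, $f(1)$, $f(t^*)$, and polynomial bounds on $f$ and on its evaluation time. Here $t^*=2$, $f(1)=2$, $f(2)=3$ and $f(t)\le t+1$ for every $\kappa$. So Proposition 1 is a polynomial reduction with $B=32\kappa$. □

## 3 The reduction

The reduction has three stages. First, we express the clique problem as the maximization of a convex function of sorted real variables. Second, we evaluate this function by a simple program that manipulates a sorted list. Third, we cut a highway into rows of equal length and let successive rows hold successive states of the list.

Richness is used in the second stage, and nonlinearity in the third. Throughout, $f$ is nonlinear, $T\ge t^*$, $h=f(T)$, and $z^+=\max\{z,0\}$.

**From cliques to convex functions.** Fix rational numbers $a_1<b_1\le a_2<b_2\le\dots\le a_k<b_k$. A *filling* is a vector $x$ with

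$$a_j=x_{j,0}\le x_{j,1}\le\dots\le x_{j,N}=b_j\qquad(j=1,\dots,k).$$

The variables with first index $j$ form *block* $j$, and all variables are ordered lexicographically by their indices. A *hinge* is a function $\lambda(\theta-(Y-X))^+$. Here $X$ and $Y$ are variables with $X$ preceding $Y$, $\lambda$ is a positive integer, and $\theta$ is a positive rational.

**Lemma 1.** *Given an instance of* MULTICOLORED CLIQUE *and any such intervals with $k=2\kappa$, one can compute in polynomial time a sum $\Phi$ of hinges and a number $\tau\ge0$ such that the clique exists if and only if some filling has $\Phi(x)\ge\tau$. All $\lambda$ are polynomially bounded in $\kappa N$. Each $\theta$ is an integer combination of the endpoints and is at most $b_k-a_1$.*

*Proof.* The fillings form a product of simplices. A sum of hinges is convex, so it attains its maximum at an extreme point. At an extreme point, each block $j$ has an index $\pi_j\in\{1,\dots,N\}$ such that $x_{j,\nu}=a_j$ for $\nu<\pi_j$ and $x_{j,\nu}=b_j$ for $\nu\ge\pi_j$. Put $\xi_{j,\nu}=1$ if $\nu\ge\pi_j$, and $\xi_{j,\nu}=0$ otherwise. We treat $\xi_{j,0}=0$ and $\xi_{j,N}=1$ as constants.

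Let $\mu=\min_j(b_j-a_j)$. At every extreme point, for $0<\nu,\nu'<N$ and $i<j$,

$$\begin{aligned}
(\mu-(x_{j,N}-x_{j,\nu}))^+&=\mu\,\xi_{j,\nu},\\
(\mu-(x_{j,\nu}-x_{j,0}))^+&=\mu\,(1-\xi_{j,\nu}),\\
(a_j-b_i+\mu-(x_{j,\nu'}-x_{i,\nu}))^+&=\mu\,\xi_{i,\nu}(1-\xi_{j,\nu'}).
\end{aligned}$$

Call an integer polynomial of degree at most two in the $\xi_{j,\nu}$ *admissible* if each quadratic monomial has a negative coefficient and involves two different blocks. Note that $-\xi\xi'=\xi(1-\xi')+(1-\xi)-1$. Hence, for every admissible $\Psi$, the identities above give a sum of hinges $\Phi$ and an integer $\gamma$ with $\Phi=\mu(\Psi+\gamma)$ at all extreme points.

Identify each vertex class with $\{1,\dots,N\}$. For $j\le\kappa$, block $j$ selects vertex $\pi_j$ of class $j$. Put $\bar\xi_{j,\nu}=\xi_{\kappa+j,N-\nu}$. Call an extreme point *mirrored* if $\bar\xi_{j,\nu}=1-\xi_{j,\nu}$ for all $j\le\kappa$ and all $\nu$. This says that $\pi_{\kappa+j}=N+1-\pi_j$, so every selection of vertices occurs at a mirrored point. The polynomial

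$$\Psi_0=\sum_{j=1}^{\kappa}\sum_{\nu=1}^{N-1}\big(\xi_{j,\nu}+\bar\xi_{j,\nu}-2\xi_{j,\nu}\bar\xi_{j,\nu}-1\big)$$

is zero at mirrored points and at most $-1$ at the other extreme points.

Let $E$ be the set of edges between different classes. For an edge $\omega$ joining vertex $\nu$ of class $i$ to vertex $\nu'$ of class $j$, put

$$\psi_\omega=\xi_{i,\nu}(1-\bar\xi_{j,\nu'})+\xi_{i,\nu-1}(1-\bar\xi_{j,\nu'-1})-\xi_{i,\nu}\xi_{j,\nu'-1}-\xi_{i,\nu-1}\xi_{j,\nu'}.$$

We always have $\psi_\omega\le2$. At a mirrored point, $\psi_\omega=(\xi_{i,\nu}-\xi_{i,\nu-1})(\xi_{j,\nu'}-\xi_{j,\nu'-1})$. This is 1 if both ends of $\omega$ are selected, and 0 otherwise.

The polynomial $\Psi=2|E|\Psi_0+\sum_{\omega\in E}\psi_\omega$ is admissible. At mirrored points it counts the edges among the selected vertices, and at the other extreme points it is at most 0. So the clique exists if and only if $\Phi$ reaches $\tau=\mu\big(\binom\kappa2+\gamma\big)$. Finally, $0\le\Phi\le\tau$ at extreme points, so $\tau\ge0$. □

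**From convex functions to programs.** A *program* is a fixed sequence of instructions that acts on an initially empty ordered list of *markers*. There are four instructions.

- *Insert* puts a new marker at a specified position.
- *Delete* removes a specified marker.
- *Link*$(x,y,t)$, with $t\le T$, is allowed if $x$ precedes $y$ and fewer than $t$ markers lie between them. It leaves the list unchanged and imposes $y-x=f(t)$.
- *Cash*$(x,y,\lambda,\theta)$ is allowed if $y$ immediately follows $x$. It removes both markers and earns $\lambda(\theta-(y-x))^+$.

A *run* assigns one real value to every marker, in such a way that all links hold and the list is nondecreasing at all times. A run is *low* if all its values lie in $[0,h]$.

The restriction on links matters because $T$ may be much smaller than $N$. In that case a link cannot pass over a block. To bring two distant variables together, we therefore move all the others out of the way, one at a time.

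**Lemma 2.** *Let $T$ be $k$-rich. One can compute intervals $[a_j,b_j]\subseteq[0,h]$ as above, whose endpoints are integer combinations of $f(1),\dots,f(T)$, with the following property. For every sum $\Phi$ of hinges, one can construct in polynomial time a program with one cash instruction per hinge, using the same $\lambda$ and $\theta$, such that*

1. *for every filling $x$, some low run earns $\Phi(x)$;*
2. *every run earns $\Phi(x)$ for some filling $x$.*

*Proof.* We choose the intervals together with lengths $\ell_1,\dots,\ell_K\in\{3,\dots,T\}$. Put $\sigma_0=0$ and $\sigma_e=f(\ell_1)+\dots+f(\ell_e)$. Say that two intervals *overlap* if they share more than one point. We require the following.

- (C1) $f(\ell_e)\ge b_j-a_j$ for all $e$ and $j$.
- (C2) For $e\ge1$, no interval $[a_j,b_j]+\sigma_e$ overlaps an interval $[a_i,b_i]$.
- (C3) $a_1=0$, $\ b_k\le\sigma_K$, and $b_k+\sigma_K\le h$.

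In case (a) of Definition 3, let $g=f(3)$ and $G=f(t^\circ)\ge2g$. Take $a_j=(j-1)G$ and $b_j=a_j+g$. Take $K=k$, $\ell_1=3$, and $\ell_2=\dots=\ell_k=t^\circ$. Then (C1) is clear. The shifted intervals have the form $[iG+g,iG+2g]$ with integer $i$, which gives (C2). Also $\sigma_K=b_k$ and $2b_k\le2kG\le h$, which gives (C3).

In case (b), take $a_j=f(t_{j-1})-f(t_0)$ and $b_j=f(t_j)-f(t_0)$, with $K=1$ and $\ell_1=t_0$. All three conditions follow from $b_k\le f(t_0)=\sigma_1$ and $b_k+\sigma_1=f(t_k)\le h$.

The program works with copies of the variables. A copy of $x_{j,\nu}$ at *level* $e$ has intended value $x_{j,\nu}+\sigma_e$ and *range* $[a_j,b_j]+\sigma_e$. In the list, copies of the same block and level are ordered by $\nu$. Any other two copies present at the same time will have non-overlapping ranges, and are ordered by their ranges. Thus the intended values are sorted for every filling.

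To *raise* the variables from level $e-1$ to level $e$, process them from last to first. For each variable, insert a copy at level $e$, link the old copy to it with length $\ell_e$, and delete the old copy. When the link for $x_{j,\nu}$ is made, the list holds the old copies up to $x_{j,\nu}$ and the new copies from $x_{j,\nu}$ on. By (C1), $b_j+\sigma_{e-1}\le a_j+\sigma_e$. So all these old copies precede all these new ones, and the two linked copies are adjacent. To *lower* the variables, perform the reverse process with fresh markers, from first to last.

The program starts by creating one copy of every variable at level 0.

- In case (a), insert the $2k$ endpoint markers. Link $x_{j,0}$ to $x_{j,N}$ with length 3, and to $x_{j+1,0}$ with length $t^\circ$ when $j<k$. These links pass over at most one marker. Then insert the remaining variables.
- In case (b), insert an auxiliary marker $o$ with intended value 0. Insert the endpoint copies at level 1 from last to first, each directly after $o$, and link it to $o$ at once. Use length $t_j$ for $x_{j,N}$ and length $t_{j-1}$ for $x_{j,0}$. Then delete $o$, insert the remaining variables at level 1, and lower everything to level 0.

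Next, the program performs three steps for each hinge $\lambda(\theta-(Y-X))^+$.

1. Raise all variables through the levels $1,\dots,K$, but do not delete the level-0 copies of $X$ and $Y$.
2. Cash these two copies with parameters $\lambda$ and $\theta$.
3. Lower all variables back to level 0.

By (C2), the two copies left behind fit into the order described above at all times. Every link in step 1 passes over at most these two markers, so it is allowed, since $\ell_e\ge3$. By (C3), all copies at level $K$ come after them, so they are adjacent in step 2.

For any filling, the intended values form a run that earns $\Phi(x)$, and this run is low by (C3). Conversely, in any run the initial links fix the endpoints up to a common translation. As the list is sorted, the first full set of copies is a translate of a filling $x$. The later links give every other copy its intended value, up to the same translation. Earnings depend only on differences, so they equal $\Phi(x)$. □

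**From programs to highways.** To move a marker along the road without changing its value, we must force the toll of a segment to be zero. For this we need a long stretch of road whose total toll is fixed and small. Any deviation from linearity provides one: we walk forward with a length of low average valuation, and backward with a length of high average valuation.

**Lemma 3.** *For every integer $W_0\ge4T$, one can compute an integer $L=O(W_0)$ and pairs $(i_0,\eta_0)=(0,0),\dots,(i_R,\eta_R)=(W,H)$, with $R=O(W_0)$, such that*

1. *consecutive pairs differ by $\pm(t,f(t))$ for some length $t$;*
2. *$0<i_r<L$ and $0\le\eta_r\le f(L)$ for all $r\ge1$;*
3. *$W\ge W_0$ and $h\le H\le2h$.*

*The hidden constants depend only on $t^*$, $f(1)$ and $f(t^*)$.*

*Proof.* If $f(W_0)\le2h$, take a single step to $(W_0,f(W_0))$ and put $L=W_0+1$.

Suppose that $f(W_0)>2h$. Write $\{s,s'\}=\{1,t^*\}$ with $f(s)/s<f(s')/s'$. Put $\rho=f(s')/s'$ and $c=s-f(s)/\rho>0$. Note that $s,s'\le T$, so $f(s),f(s')\le h$.

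Take two steps of length $T$ to reach $(2T,2h)$. From a pair $(i,\eta)$, go *forward* by $(s,f(s))$ if $\eta+f(s)\le2h$. Otherwise go *backward* by $(s',f(s'))$. This maintains

$$0\le2h-f(s)-f(s')<\eta\le2h.\tag{2}$$

In particular, the number of consecutive steps in the same direction is bounded by a constant.

The quantity $i-\eta/\rho$ is unchanged by a backward step, and grows by $c$ in a forward step. After $F$ forward steps, (2) therefore gives

$$i=2T+cF+(\eta-2h)/\rho>2T+cF-s-s'\ge cF.$$

So $i$ stays positive, and after $O(W_0)$ steps it stays above $W_0$. Just before a backward step we have $\eta>2h-f(s)\ge h$. Hence a pair with $i\ge W_0$ and $\eta\ge h$ is reached within $O(W_0)$ steps. Stop there, and put $L=1+\max_r i_r$. Then $f(L)\ge f(W_0)>2h$, which proves property 2. □

Inside this stretch, we force a zero toll by covering every segment but one with additional requests. An imbalance of demand is also used to force zero tolls in the last gadget of the reduction in [9].

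**Lemma 4.** *Given a program, one can construct an instance of* HIGHWAY$(f)$ *and rationals $A,C>0$, in time polynomial in $T$ and the size of the program, such that for every $\tau\ge0$:*

1. *if a low run earns at least $\tau$, then the optimal revenue is at least $A+C\tau$;*
2. *if the optimal revenue is at least $A+C\tau$, then some run earns at least $\tau$.*

*If $f$ is integer-valued and polynomially bounded, and all $\lambda$ and $\theta$ are polynomially bounded integers, then all demands are polynomially bounded.*

*Proof.* Let the program have $S$ instructions. Apply Lemma 3 with $W_0=4T+S$, and put $u=f(L)$. Let $q$ be the least common denominator of $f(1),\dots,f(L)$ and all $\theta$.

For $0\le i<L$, we say that exit $rL+i$ lies in *row* $r$ and *column* $i$. Given prices, define its *height* by

$$Q(r,i)=P_{rL+i}-ru.$$

Heights are nondecreasing within a row, and the price of a request within a row is the difference of the heights of its ends. The *vertical* request from $(r,i)$ to $(r+1,i)$ has length $L$, valuation $u$, and price $u+Q(r+1,i)-Q(r,i)$.

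Call a request *tight* if its price equals its valuation. Thus a tight vertical request copies a height to the next row. We use three kinds of requests: *rigid*, *covering* and *soft*.

*The frame.* Join all consecutive rows by rigid vertical requests in column 0. For $r=0,\dots,R-1$, add a rigid request between columns $i_r$ and $i_{r+1}$ of row $r$, and a rigid vertical request from $(r,i_{r+1})$ to $(r+1,i_{r+1})$. From row $R$ on, join consecutive rows by rigid vertical requests in column $W$. If all these requests are tight, then

$$Q(r,0)=0\quad\text{and}\quad Q(r,W)=H\qquad\text{for all }r\ge R.\tag{3}$$

*Free segments.* In the rows $r\ge R$, the columns $T,\dots,W-2T$ form the *work area*. It has at least $T+S+1$ columns. To declare the segment between two work columns $i$ and $i+1$ of a row *free*, add three covering requests in that row:

$$0\to i,\qquad i+1\to W-T,\qquad W-T\to W.$$

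Each has length at least $T$, and hence valuation at least $h$. Under (3), their prices sum to $H$ minus the toll of the free segment.

*The simulation.* We label work columns by markers, in the order of the list. Row $R$ has no labels. Each later row repeats the labels of the previous row, apart from the changes described below. Whenever a column has the same label in two consecutive rows, we join the two exits by a rigid vertical request.

To *slide* a marker to an adjacent unlabeled work column, use two new rows. In the first, both columns carry its label and the segment between them is free. In the second, only the new column carries the label. Any order-preserving placement of the list can be changed into any other with $O(SW)$ slides, by first packing the markers to the left. The instructions are simulated as follows.

- *Insert.* Slide markers to leave a column available at the required position, and label it in the next row.
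- *Delete.* Omit the label in the next row.
- *Link*$(x,y,t)$. Slide markers until $x$ and $y$ are exactly $t$ columns apart. This is possible because fewer than $t$ markers lie between them, the list has at most $S$ markers, and $t\le T$. Add a rigid request between their exits in this row.
- *Cash*$(x,y,\lambda,\theta)$. Slide $x$ and $y$ to adjacent columns $i$ and $i+1$. In the next row, label both columns by a new auxiliary marker $z$, and declare the segment between them free. Between these two rows, add soft vertical requests in columns $i$ and $i+1$, with demands $q\lambda\theta$ and $q\lambda u$ respectively. Omit $z$ in the following row.

Altogether there are $R+O(S^2W)$ rows, and every request has length at most $L$.

Consider the two soft requests of a cash instruction when the markers have heights $x\le y$ and $z$. Their prices are $u+z-x$ and $u+z-y$. If $z\le x$, both win, and they pay at most

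$$q\lambda\theta\,u+q\lambda u\,(u-(y-x)),$$

with equality for $z=x$. If $z>x$, the first loses and the second pays at most $q\lambda u^2$. The second pays exactly this amount for $z=y$. So their largest possible total payment is

$$q\lambda u^2+qu\cdot\lambda(\theta-(y-x))^+,\tag{4}$$

and it is attained for some $z\in\{x,y\}$.

*The remaining demands.* Let $U$ be the total valuation of the soft requests, counted with their demands. Give every covering request the demand $D_2=qU+1$. Let $U'$ be the total valuation of the soft and covering requests, counted with their demands. Give every rigid request the demand $D_1=qU'+1$.

Let $V$ be the sum of the valuations of the rigid requests, each counted once, and let $Z$ be the number of free segments. Put

$$A=D_1V+D_2ZH+qu^2\sum\lambda,\qquad C=qu,$$

where the sum runs over the cash instructions. All numbers have polynomial encoding length. Under the additional assumptions of the lemma, $q=1$ and all demands are polynomially bounded.

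*Proof of statement 1.* Take a low run that earns at least $\tau$, and define heights as follows.

- In row $r<R$, give columns $0,i_r,i_{r+1}$ the heights $0,\eta_r,\eta_{r+1}$.
- In row $r\ge R$, give columns $0,W-T,W$ the heights $0,h,H$. Give each labeled column the value of its marker, choosing each auxiliary $z\in\{x,y\}$ so as to attain (4).
- Give every other column the height of its left neighbor.

By Lemma 3 and the definition of a low run, the heights in each row are nondecreasing and lie in $[0,u]$. Hence $P_{rL+i}=ru+Q(r,i)$ is nondecreasing along the whole highway, and it defines nonnegative prices.

All rigid requests are tight, and all free segments have toll zero. Every covering request has price at most $h$, because marker values lie in $[0,h]$ and $H-h\le h$. So all covering requests win, and together they pay $D_2ZH$. With (4), the revenue is at least $A+C\tau$.

*Proof of statement 2.* By (1), take optimal prices that are multiples of $1/q$. If some rigid request is not tight, each of its customers pays at least $1/q$ less than her valuation. The revenue is then at most $D_1V-D_1/q+U'<D_1V\le A$, a contradiction. So all rigid requests are tight, and (3) holds.

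If some free segment has a positive toll, the revenue is at most

$$D_1V+D_2(ZH-1/q)+U<D_1V+D_2ZH\le A,$$

which is again a contradiction. So all free segments have toll zero.

The exits labeled by one marker are connected by rigid vertical requests and free segments. They therefore have a common height, which we take as the value of the marker. Every state of the list appears in a row, so it is sorted. Every link holds, since its request is tight. Thus the values form a run.

The rigid and covering requests pay at most $D_1V+D_2ZH$. Hence the soft requests pay at least $qu^2\sum\lambda+qu\tau$. By (4), the run earns at least $\tau$. □

*Proof of Proposition 1.* Take the intervals of Lemma 2 with $k=2\kappa$. Obtain $\Phi$ and $\tau$ from Lemma 1, the program from Lemma 2, and the highway instance from Lemma 4. The target revenue is $A+C\tau$.

If the clique exists, some low run earns at least $\tau$, so the target is attainable. If the target is attainable, some run earns at least $\tau$. Then some filling has $\Phi(x)\ge\tau$, so the clique exists.

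If $f$ is integer-valued and polynomially bounded, every $\theta$ is an integer at most $h$. The demands are then polynomially bounded, and a request of demand $d$ can be replaced by $d$ requests of unit demand. □

## 4 General Bundle Pricing

In the bundle pricing problem, the sets $I_j$ are arbitrary sets of items. If $v_j=f(|I_j|)$ with linear $f$, a uniform price is still optimal. Every other valuation function is hard, even to approximate. This extends the result of [10] for constant $f$. The proof uses items with two competing prices, as in [2], and starts from MAX CUT on cubic graphs, as in [6].

**Theorem 3.** *For every nonlinear valuation function $f$ there is an $\varepsilon>0$ such that bundle pricing with $v_j=f(|I_j|)$ is NP-hard to approximate within a factor $1+\varepsilon$. This holds with unit demands and bundles of sizes $1$ and $t^*$ only.*

*Proof.* Write $t=t^*$, and scale so that $a=f(1)$ and $v=f(t)$ are integers. Put $b=v-(t-2)a$. Then $b\ne2a$. Also $b\ge a$, because $v\ge f(t-1)=(t-1)a$. Define

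$$p^-=\min\{a,b-a\},\qquad p^+=\max\{a,b-a\},\qquad c=(t-2)a+2p^-.$$

Thus $0\le p^-<p^+$, $\ p^-+p^+=b$, and $0\le c<v$.

For some $\varepsilon_0>0$, it is NP-hard to estimate the maximum cut of a cubic graph $(V,E)$ within an additive error of $\varepsilon_0|V|$ [1]. Given such a graph, create one item per vertex and $t-1$ *anchor* items. The requests are:

- each anchor alone, with demand $K$;
- each vertex alone, with demand $w_1$;
- each vertex together with all anchors, with demand $w_2$;
- the two ends of each edge together with the first $t-2$ anchors, with demand 1.

If all anchors cost $a$, the two requests of a vertex with price $p$ pay

$$\varphi(p)=w_1\,p\,\mathbf 1[p\le a]+w_2\,((t-1)a+p)\,\mathbf 1[p\le b-a].$$

The difference $\varphi(p^+)-\varphi(p^-)$ equals $w_1(2a-b)-w_2v$ if $b<2a$, and $w_2(b-2a)-w_1a$ if $b>2a$. In both cases the two coefficients have opposite signs. So there are rational constants $w_1,w_2>6v$ with

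$$\varphi(p^+)-\varphi(p^-)=3c/2.$$

Let $D$ be the total demand of the last three kinds of requests, and choose an integer $K>(v+2)D$ with $K=O(|V|)$. Multiplying all demands by a constant makes them integers, and repeating requests then gives unit demands.

In an optimal solution, every anchor costs $a$. Indeed, lowering a more expensive anchor to $a$ gains $Ka$ and loses at most $Dv$, so no anchor costs more than $a$. If an anchor costs $a-\delta$ with $\delta>0$, raise it to $a$ and lower every vertex price by $\delta$, stopping at zero. A bundle with vertex items either does not become more expensive, or now costs at most $(t-1)a\le v$ and has size $t$. So all winners remain winners. The change gains $K\delta$ and loses at most $2D\delta$, which contradicts optimality.

Fix the winners of an optimal solution. The vertex prices then solve a linear program with integer bounds and constraints $p_x+p_y\le b$, so we may assume that they are half-integral. A half-integral price other than $p^-$ and $p^+$ can be changed to one of these two with a gain in $\varphi$ of at least $\min\{w_1,w_2\}/2>3v$. The three incident edge requests lose at most $3v$. Hence all vertex prices lie in $\{p^-,p^+\}$.

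Let $X$ be the set of vertices with price $p^+$, and let $\chi$ be the size of the cut that it defines. Cut edges pay $v$, and edges inside $X$ lose. The remaining $(3|V\setminus X|-\chi)/2$ edges pay $c$. The total revenue is therefore

$$(t-1)Ka+|V|\,\varphi(p^+)+(v-c/2)\,\chi.$$

Every cut gives a price vector with this revenue. So the optimal revenue is $O(|V|)$, and it is a known affine function of the maximum cut with constant positive slope. For small enough $\varepsilon$, a $(1+\varepsilon)$-approximation would estimate the maximum cut within $\varepsilon_0|V|$. □

## 5 Conclusions

For monotone distance-based valuations with binary demands, the uniform price and the dynamic program for bounded valuations account for all polynomial cases of highway pricing, unless FPT = W[1]. Hardness does not require customers to disagree about the value of a given distance.

We have proved the unit-demand version only for integer-valued, polynomially bounded functions. It remains open whether the same classification holds with unit demands for all valuation functions, and what replaces it when $f$ is not monotone.

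## References

1. P. Berman and M. Karpinski. On some tighter inapproximability results. In *Proceedings of ICALP 1999*, volume 1644 of *Lecture Notes in Computer Science*, pages 200–209. Springer, 1999.
2. P. Briest and P. Krysta. Single-minded unlimited supply pricing on sparse instances. In *Proceedings of SODA 2006*, pages 1093–1102. ACM-SIAM, 2006.
3. P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. In *Proceedings of FOCS 2013*. arXiv:1308.2617.
4. J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.
5. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
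6. K. Elbassioni, R. Raman, S. Ray, and R. Sitters. On the complexity of the highway problem. *Theoretical Computer Science*, 460:70–77, 2012. See also arXiv:0901.1140.
7. J. K. Fichte, J. Groven, P. Jonsson, V. Lagerkvist, and J. M. de Vlas. Maximum satisfiability of simple temporal problems. arXiv:2607.23785, 2026.
8. F. Grandoni and T. Rothvoß. Pricing on paths: A PTAS for the highway problem. In *Proceedings of SODA 2011*. arXiv:1004.3051.
9. A. Grigoriev, J. van Loon, and M. Uetz. On the complexity of the highway pricing problem. METEOR Research Memorandum RM/08/030, Maastricht University, 2008. Also in volume 5901 of *Lecture Notes in Computer Science*. Springer, 2010.
10. V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry. On profit-maximizing envy-free pricing. In *Proceedings of SODA 2005*, pages 1164–1173. ACM-SIAM, 2005.
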